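\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}

\title{Memorization and Equilibrium in Generative Adversarial Nets (GANs)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator of polynomial size can win the GAN game on any target distribution by memorizing samples. We ask whether it can always win with real diversity. Suppose some one-way function on $n$ bits resists circuits of size $2^{(1/2+\delta)n}$. We construct a target in dimension $d$ with $2^{d^{\Omega(1)}}$ modes on which \emph{every} approximate pure equilibrium is mode collapsed. A generator of size $q\le 2^{d^{\Omega(1)}}$, however it was trained, produces only $\poly(q)$ of the modes, and one fixed small discriminator rejects nearly everything else it outputs.

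Some hardness assumption is necessary. We prove unconditionally that generators can improve polynomially on memorization, for all targets, if and only if small nondeterministic circuits on $n$ inputs have deterministic circuits of size $2^{(1-\Omega(1))n}$.
\end{abstract}

\section{Introduction}

A Generative Adversarial Net (GAN) trains a \emph{generator} to imitate a target distribution $\mu$, while a \emph{discriminator} tries to tell generated samples from real ones. \citet{AGLMZ} proved that this game has an approximate pure equilibrium in which the generator wins. Their generator is only polynomially larger than the discriminator, and they assume nothing about $\mu$. They offered this as an explanation of why compact nets can imitate so many real distributions.

The generator in that proof is a table of samples from $\mu$ together with a selector that picks one of them. It therefore has the defect that the same paper warns about, known as \emph{mode collapse}: it has fewer modes than parameters, although $\mu$ may have exponentially many. Experiments found low diversity in trained GANs \citep{AZ}, and collapsed solutions persist when an encoder is added \citep{ARZ}. Under a cryptographic assumption, even very small generators can win while staying far from the target \citep{CLLM}.

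All these results exhibit \emph{some} bad solution. They leave room for a good one, to be reached by a better objective or algorithm, and \citet{AGLMZ} close by suggesting that the setup may need to change. \citet{BMR} do enforce diversity when the target comes from a suitable class of invertible or injective generators. For general targets a more basic question comes first. \emph{Does a small generator that is both realistic and diverse exist at all?} The regularity lemma of \citet{TTV} gives one, but its size is exponential in the entropy deficiency of $\mu$.

Standard hardness arguments do not settle this question. Hardness of learning \citep{KMRRSS} concerns targets that have a small generator, which is merely hard to find. Tradeoffs between hallucination and breadth \citep{KV,KMV} arise because the learner sees only examples. Sampling lower bounds typically restrict the sampler \citep{Viola} or use a test larger than the sampler \citep{TV}. Our generator is larger than the discriminator and may depend arbitrarily on $\mu$. In particular it knows every secret key that went into the construction of $\mu$.

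\subsection{Our Contributions}

In Section~\ref{sec:collapse} we answer the question negatively, assuming that some NP search problem is hard on average for circuits of size $2^{(1/2+\delta)n}$. Inverting a one-way function of that strength is an example. We build a target with $2^{d^{\Omega(1)}}$ modes on which a generator of size $q$ has at most $q^{1/(2\delta)}\poly(d)$ realistic modes (Theorem~\ref{thm:main}). The theorem is about what generators can represent, so no change of objective, training algorithm or sample size avoids it. The discriminator can be a two-layer ReLU net of linear size.

The main idea is a way to exploit a generator that knows all the secrets. We cut one hard problem into $2^{n/2}$ blocks and attach a target to each block. A diverse generator for any one target contradicts nothing. But if all the targets had one, then the table of these generators would be a circuit of size about $2^{n/2}$ for the hard problem.

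Under a worst-case assumption, that NP needs circuits of size $2^{(1-o(1))n}$, the bound becomes \emph{linear} in the number of parameters. This holds even for samplers that reuse their parameters over many steps (Theorem~\ref{thm:linear}). Memorization is then optimal up to a factor $\poly(d)$.

In Section~\ref{sec:positive} we prove a converse: nontrivial circuits for NP give diverse equilibria on every target (Theorem~\ref{thm:positive}). Together the two directions give an unconditional statement (Theorem~\ref{thm:exponent}). If winning with $N$ modes takes size $N^{\alpha}$ on the hardest targets, and NP search takes size $2^{\beta n}$ on average for the hardest problems, then
\[ 2\beta-1\le\alpha\le\beta . \]
Moreover $\alpha=1$ exactly when the worst-case assumption holds.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notations.} Samples lie in $\bits^d$; real-valued pixels are discussed in Section~\ref{sec:main}. We write $q$ for the size of the generator and $p$ for that of the discriminator. Logarithms are base $2$.

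\medskip\noindent{\bf Generators and discriminators.} A \emph{net} is a Boolean circuit of fan-in two. Its size counts gates, inputs and outputs. A neural network that performs $q$ operations in fixed precision is a net of size $q$ times a polynomial in the precision. Conversely, a gate can be built from $O(1)$ ReLUs.

A \emph{generator} $G$ is a net with uniformly random input bits and $d$ outputs, and we also write $G$ for its output distribution. A \emph{discriminator} maps $\bits^d$ to a number in $[0,1]$, written in binary. A \emph{test} is a net with one output bit. We say that $G$ \emph{$\eps$-fools size $p$} if $|\E_\mu D-\E_G D|\le\eps$ for all tests $D$ of size at most $p$.

An \emph{architecture} is a net $U(\theta,z)$ whose input is split into parameter bits $\theta$ and random bits $z$. Each $\theta$ gives a generator $U(\theta,\cdot)$. For a given output length, one architecture of size $O(q\log q)$ contains all generators of size at most $q$ \citep{Valiant}. A lookup table with $M$ entries of $\ell$ bits has size $O(M\ell)$.

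\medskip\noindent{\bf Objective functions and equilibrium.} Following \citet{AGLMZ}, the payoff is
\[ F(G,D)=\E_{x\sim\mu}[\phi(D(x))]+\E_{x\sim G}[\phi(1-D(x))] . \]
The measuring function $\phi$ is concave, nondecreasing and (after scaling) $1$-Lipschitz, with $\Delta_\phi:=\phi(1)-\phi(1/2)>0$. A pair $(G,D)$ is an \emph{$\eps$-approximate pure equilibrium} if there is a value $v$ such that $F(G,D')\le v+\eps$ and $F(G',D)\ge v-\eps$ for all allowed $G'$ and $D'$.

\begin{lemma}\label{lem:eq}
(a) Let $\mu$ be supported on a set $S$. Suppose the discriminator $\frac12\mathbf 1_S$ and all constant generators are allowed. Then at every $\eps$-approximate pure equilibrium, $\Pr_{x\sim G}[x\notin S]\le 2\eps/\Delta_\phi$.

(b) If $G$ $\eps$-fools size $Cp$, for a universal constant $C$, then $G$ and the constant discriminator $1/2$ form an $\eps$-approximate pure equilibrium against discriminators of size $p$.
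\end{lemma}

\noindent{\bf Search problems.} A \emph{verifier} is a test $V(y,w)$ that takes an \emph{instance} $y\in\bits^n$ and a string $w$. If it accepts, $w$ is a \emph{witness} and $y$ is \emph{solvable}. A net \emph{solves $V$ up to error $\eta$} if it outputs a witness for all but at most $\eta2^n$ of the solvable instances. Here $n$ is the length of the instance. Witnesses may be much longer.

\begin{assumption}[$\delta$-hard search]\label{as:avg}
There are a constant $c_0$ and verifiers $V_n$ with $n$-bit instances such that, for all large $n$, the size of $V_n$ is at most $n^{c_0}$ and no net of size $2^{(1/2+\delta)n}$ solves $V_n$ up to error $n^{-c_0}$.
\end{assumption}

Call a polynomial-size family $f_n$ with $n$-bit inputs a \emph{$\delta$-strong one-way function} if, for all large $n$, no net of size $2^{(1/2+\delta)n}$ finds a preimage of $f_n(w)$ for a $1/n^2$ fraction of the inputs $w$.

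\begin{lemma}\label{lem:owf}
A $\delta$-strong one-way function implies Assumption~\ref{as:avg} for every $\delta'<\delta$.
\end{lemma}

The attack of \citet{Hellman} on a random function costs about $2^{2n/3}$. Every efficiently computable function can be inverted by circuits of size $2^{4n/5+o(n)}$ \citep{HIW,MP}. So the generic attacks that we know of leave room for any $\delta<1/6$. Assumption~\ref{as:avg} also covers problems with long witnesses, such as proofs of work, where these attacks give no saving.

\section{Mode collapse at every equilibrium}\label{sec:collapse}

\subsection{Definition of Diversity}

Counting distinct outputs is a poor measure of diversity, because a generator can perturb one memorized image in many ways. In practice one counts outputs that a classifier tells apart, or outputs that are not near-duplicates. We use the first notion, and show in Lemma~\ref{lem:pixels} that on our targets the two can be made to agree.

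\begin{definition}
A \emph{labeling} is a net $\Lambda$ that maps each sample $x$ to a string, called its \emph{mode}. The \emph{diversity} of a distribution $\nu$ is
\[ \dv(\nu)=1\big/\Pr_{x,x'\sim\nu}[\Lambda(x)=\Lambda(x')] , \]
where $x$ and $x'$ are independent.
\end{definition}

This is the quantity probed by the birthday paradox test of \citet{AZ}. Our lower bounds establish a stronger form of collapse.

\begin{definition}
A generator $G$ is \emph{$(K,\eps)$-confined on a set $S$} if there is a list $L$ of at most $K$ modes such that $\Pr_{x\sim G}[x\in S\text{ and }\Lambda(x)\notin L]\le\eps$.
\end{definition}

Think of $S$ as the set of realistic samples. Except with probability $\eps$, a confined generator either repeats a mode from its list or outputs something unrealistic.

\subsection{Easy to Recognize doesn't Mean Easy to Generate}

We begin with a simple case that contains the main idea.

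\begin{lemma}\label{lem:warm}
Let $f=f_n$ be a $\delta$-strong one-way function. For all large $n$ there is an interval $I$ of output strings, in lexicographic order, with the following property. The uniform distribution on $f^{-1}(I)$ has total variation distance more than $1-1/n$ from every generator of size $2^{\delta n}/\poly(n)$.
\end{lemma}

Cut the range of $f$ into $2^{n/2}$ intervals with $2^{n/2}$ values each, and suppose every interval has a generator of size $q$. To invert a value, look up the generator for its interval and run it about $2^{n/2}$ times. The table and the sampling each cost about $2^{n/2}q$, so $q$ must be large. See Appendix~\ref{app:warm} for the proof.

The set $f^{-1}(I)$ is recognized by a net of size $\poly(n)$. With one extra variable per gate, it becomes the set of ground states of a quadratic energy. So there are Ising models that no generator of polynomial size can approximately sample, even one designed for that model. Earlier hardness results for energy-based models concern algorithms that receive the model as input \citep{LS}, or autoregressive models, which can be conditioned on a prefix \citep{LJLGE}.

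\subsection{Diversity bounds for all generators}\label{sec:main}

Lemma~\ref{lem:warm} says that a generator misses most of the target. It might still produce exponentially many realistic samples. The next theorem rules this out.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:avg} holds for some $\delta>0$. There is a constant $C$ such that the following holds for all large $m$ and all $1\le Q\le 2^{m^{1/C}}$. There are $d\le m^C$, a set $S\subseteq\bits^d$ and a target $\mu$ supported on $S$, with the first $m$ bits as the mode, such that:
\begin{enumerate}
\item[(i)] $S$ is recognized by a test of size $m^C$;
\item[(ii)] $\dv(\mu)\ge 2^m/3$, and $\mu$ has a generator of size $Q^{1/(2\delta)}m^C$;
\item[(iii)] whenever $0<\eps\le1$ and $q/\eps\le Q$, every generator of size $q$ is $\big((q/\eps)^{1/(2\delta)}m^C,\ \eps\big)$-confined on $S$.
\end{enumerate}
\end{theorem}

Two choices of $Q$ are of interest. With $Q=2^{m^{1/C}}$, a single target defeats generators of all sizes up to $2^{d^{\Omega(1)}}$. With $Q$ a large polynomial, the target itself comes from a net of polynomial size. That net then cannot be distilled into a much smaller realistic one without losing all but polynomially many modes.

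\begin{corollary}[Every equilibrium is collapsed]\label{cor:eq}
In the setting of Theorem~\ref{thm:main}, consider any class of discriminators that contains $\frac12\mathbf 1_S$, and any class of generators of size at most $q\le Q/4$ that contains the constant ones. If $\eps\le\Delta_\phi/8$, then the generator of every $\eps$-approximate pure equilibrium has $\dv(G)\le4(4q)^{1/(2\delta)}m^C$.
\end{corollary}

When all nets of sizes $p$ and $q\ge\poly(p/\eps)$ are allowed, such equilibria exist, by the memorization argument of \citet{AGLMZ}. A mixture of generators is itself a generator of about their total size, so small mixtures are covered too.

We outline the proof, which is in Appendix~\ref{app:main}. Split the instances of the hard problem into blocks of size $B$, and fix a block. A sample consists of a long mode $r\in\bits^m$ and witnesses for $\poly(m)$ instances of the block, which $r$ selects through a disperser and an expander. Anyone who knows the $B$ witnesses can produce most modes. Conversely, \emph{any} $B\cdot\poly(m)$ realistic samples with distinct modes reveal witnesses for almost all solvable instances of the block. A generator that is not confined is therefore a compressed table of witnesses, and as in Lemma~\ref{lem:warm} some block has no such compression. Finally we repeat the construction at every scale $B$, using the same $r$.

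The theorem does not depend on an unusual labeling or a complicated discriminator.

\begin{lemma}\label{lem:pixels}
In Theorem~\ref{thm:main} we may also require the following. Points of $S$ with the same mode differ in at most $d/m$ coordinates, and points with different modes differ in at least $d/5$. A two-layer ReLU net $D:[0,1]^d\to[0,1/2]$ with $O(d)$ weights equals $1/2$ on $S$, and vanishes at $\ell_1$ distance $1/2$ or more from $S$.
\end{lemma}

This also handles generators with fixed-precision outputs in $[0,1]^d$. Every output to which $D$ gives a positive score rounds to a point of $S$, and the rounded generator is confined. So nearly all such outputs are near-duplicates of polynomially many images.

\subsection{Parameters vs Running Time}

Diffusion and autoregressive models apply the same parameters many times, so their running time can far exceed their description length. The next theorem bounds their diversity by the description length. It uses a worst-case assumption, which Section~\ref{sec:positive} shows to be necessary.

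\begin{assumption}[Maximal hardness]\label{as:max}
For every $\gamma>0$ and infinitely many $n$, there is a verifier of size at most $2^{\gamma n}$ with $n$-bit instances whose solvable instances are not recognized by any test of size $2^{(1-\gamma)n}$.
\end{assumption}

This holds if $\mathrm{NP}\not\subseteq\mathrm{SIZE}(2^{(1-\gamma)n})$ for every $\gamma>0$. Below, a \emph{program} is a randomized program for a fixed universal Turing machine.

\begin{theorem}\label{thm:linear}
Suppose Assumption~\ref{as:max} holds. There is a universal constant $C$ such that, for every $a\ge1$ and infinitely many $m$, there are $d\le m^C$, a set $S\subseteq\bits^d$ and a target $\mu$ supported on $S$, with the first $m$ bits as the mode, such that:
\begin{enumerate}
\item[(i)] $S$ is recognized by a test of size $m^C$;
\item[(ii)] $\dv(\mu)\ge2^m/3$, and $\mu$ has a generator of size $m^{a+C}$;
\item[(iii)] for $1\le\ell\le m^a$, every program of $\ell$ bits that runs for at most $m^a$ steps is $(\ell m^C,m^{-a})$-confined on $S$.
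\end{enumerate}
\end{theorem}

Since $C$ does not depend on $a$, the transition is sharp. Up to $m^a$ parameter bits, each bit buys at most $m^C$ realistic modes. At size $m^{a+C}$ a generator produces exponentially many.

The closest earlier notions come from cryptography. \citet{BKP} and \citet{BL} \emph{assume} that there are keyless problems for which an attacker cannot produce many more solutions than its description has room for. Theorems~\ref{thm:main} and~\ref{thm:linear} derive statements of this kind from ordinary circuit hardness. Our sets are chosen non-uniformly and we count modes rather than strings, so we do not obtain their exact primitives.

\section{Search problems and existence of diverse equilibria}\label{sec:positive}

Could collapse be proved from much weaker assumptions, or from none? Imagine a generator that can solve NP search problems. It hashes the modes into $N$ buckets, picks a random bucket, and finds the sample in that bucket that the discriminator likes best. Real samples fill the buckets evenly, so this generator scores about as well as they do. Different buckets give different modes, so it is diverse. The search problem involved has instances of only $\log N$ bits, and any saving over a table of $N$ answers is a saving over memorization.

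\subsection{Equilibrium using a Solver for Search Problems}

\begin{theorem}\label{thm:positive}
Let $\tau\in[0,1]$. Then statement $\mathrm{Search}(\tau)$ implies statement $\mathrm{Diverse}(\tau)$.

\smallskip\noindent$\mathrm{Search}(\tau)$: There is a constant $c$ such that, for all $\eta\in(0,1/2]$, every verifier of size $s$ with $n$-bit instances is solved up to error $\eta$ by a net of size $2^{\tau n}(s/\eta)^c$.

\smallskip\noindent$\mathrm{Diverse}(\tau)$: There is a constant $C$ with the following property. Take any target $\mu$ on $\bits^d$, any $p\ge d$, any labeling of size at most $p$, any $\eps\in(0,1/2]$, and any $N\ge1$ with $\dv(\mu)\ge216N/\eps^2$. Then some generator of size $N^\tau(p/\eps)^C$ $\eps$-fools size $p$ and has diversity at least $N$.
\end{theorem}

By Lemma~\ref{lem:eq}(b) these generators give approximate pure equilibria. A lookup table proves $\mathrm{Search}(1)$, and $\mathrm{Diverse}(1)$ is what memorization achieves. At the other extreme, $\mathrm{NP}\subseteq\mathrm{P/poly}$ gives $\mathrm{Search}(0)$, and then a generator of polynomial size keeps the diversity of any target up to a factor $O(1/\eps^2)$. So an unconditional proof of Theorem~\ref{thm:main} would separate NP from P/poly.

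The proof is in Appendix~\ref{app:positive}. Hashing into buckets comes from uniform generation of witnesses \citep{BGP}. The passage from one discriminator to all of them is the small-mixture argument of \citet{LY} and \citet{AGLMZ}.

\subsection{When Memorization is Optimal}

Let $\alpha$ be the infimum of the $\tau$ for which $\mathrm{Diverse}(\tau)$ holds. Let $\beta$ be the same for $\mathrm{Search}(\tau)$.

\begin{theorem}\label{thm:exponent}
We have $2\beta-1\le\alpha\le\beta$. Moreover, $\alpha=1$ if and only if Assumption~\ref{as:max} holds.
\end{theorem}

This gives an unconditional dichotomy. In one case there is a $\gamma>0$ such that, on every sufficiently diverse target, size $N^{1-\gamma}\poly(p/\eps)$ suffices to win with $N$ modes. In the other case the conclusion of Theorem~\ref{thm:linear} holds, and memorization is essentially optimal even on some targets with exponentially many modes and a generator of polynomial size.

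\section{Conclusions}

A generator needs no luck to win the GAN game, but under our assumptions it does need luck to win with diversity. On some targets every realistic generator of moderate size is collapsed. On those targets, a modified objective that enforces diversity can only do so by giving up realism. A theory of diverse generation must therefore use some property of real data beyond being easy to recognize.

Our targets are artificial, and we do not claim that natural images behave like them. We also prove only that a hard block exists, without identifying one. It remains open to close the gap between $2\beta-1$ and $\beta$, and in particular to decide whether one-way functions of ordinary strength already force collapse.

\appendix
\section{Omitted Proofs}

\subsection{Omitted Proofs for Section~\ref{sec:prelim} and the Warm-up}\label{app:warm}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
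(a) Let $(G,D)$ be an equilibrium with value $v$, and let $G'$ always output a maximizer $x^*$ of $D$. By monotonicity and concavity,
\[ v-\eps\le F(G',D)\le\phi(D(x^*))+\phi(1-D(x^*))\le2\phi(1/2). \]
Also $v+\eps\ge F(G,\frac12\mathbf 1_S)=2\phi(1/2)+\Delta_\phi\Pr_{x\sim G}[x\notin S]$. Combining the two gives the claim.

(b) Let $D$ have size $p$. The function $\phi(1-D)$ takes values in an interval of length at most $1$. Its superlevel sets have the form $\{D\le\theta\}$, and so are recognized by tests of size $O(p)$. Integrating over the level gives $\E_G\phi(1-D)\le\E_\mu\phi(1-D)+\eps$. By concavity, $F(G,D)\le2\phi(1/2)+\eps$. The constant discriminator $1/2$ has payoff $2\phi(1/2)$ against every generator.
\end{proof}

The next proof makes $f$ nearly injective by hashing, as in \citet{HILL}.

\begin{proof}[Proof of Lemma~\ref{lem:owf}]
Write $f=f_n$. For some $k\in\{0,\dots,n\}$, the set $W=\{w:2^k\le|f^{-1}(f(w))|<2^{k+1}\}$ has at least $2^n/(n+1)$ elements. Take independent random affine maps $h$ and $g$ over $\mathbb F_2$, with $k+3$ and $n+2$ output bits. Put $f'(w)=g(f(w),h(w))$.

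Fix $w\in W$. Another input has the same pair $(f,h)$ with probability at most $1/4$. An input with a different pair collides with $w$ under $g$ with probability at most $1/4$. So we can fix $h,g$ such that the set $W'$ of $w\in W$ that are the unique preimage of $f'(w)$ has at least $2^n/(2(n+1))$ elements. Let $V_{n+2}(y,w)$ accept when $f'(w)=y$.

Suppose a net solves $V_{n+2}$ up to error $(n+2)^{-2}$, which is at most $1/(16(n+1))$ for large $n$. It then recovers $w$ from $f'(w)$ for at least $2^n/(4(n+1))$ elements of $W'$. To invert $f$ at $u$, guess $z\in\bits^{k+3}$ and run the net on $g(u,z)$. The recovered elements have distinct pairs $(f(w),h(w))$. When $u$ is the image of a uniform input, each of these pairs equals $(u,z)$ with probability at least $2^{k-n}2^{-k-3}$. So we succeed with probability at least $1/(32(n+1))\ge1/n^2$, and we can fix the best $z$. Hence the net has size at least $2^{(1/2+\delta)n}-\poly(n)$, which exceeds $2^{(1/2+\delta')(n+2)}$ for large $n$.
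\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Let $B=\lceil2^{n/2}\rceil$. Sort the values of $f$ and cut them into at most $B$ intervals, each with between $1$ and $B$ values. Suppose each interval $I$ has a generator $G_I$ of size $q\le2^n$ within distance $1-1/n$ of the uniform distribution on $f^{-1}(I)$.

Let $P_I$ and $R_I$ be the laws of $f(w)$ when $w$ is uniform on $f^{-1}(I)$ and when $w\sim G_I$. Then $\sum_u\min(P_I(u),R_I(u))\ge1/n$. Since $P_I$ has at most $B$ atoms, the values with $R_I(u)<1/(2nB)$ contribute at most $1/(2n)$ to this sum. So the other values have $P_I$-mass at least $1/(2n)$.

On input $u$, the inverter compares $u$ with the endpoints of all intervals and fetches the parameters of the right $G_I$. It runs the universal architecture $2nB$ times and outputs any sample $w$ with $f(w)=u$. It succeeds with probability at least $(1-1/e)/(2n)\ge1/n^2$, and we can fix its random bits. Its size is $Bq\poly(n)$. Therefore $q\ge2^{\delta n}/\poly(n)$.
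\end{proof}

\subsection{Omitted Proofs for Section~\ref{sec:collapse}: Mode collapse at every equilibrium}\label{app:main}

We use the explicit disperser of \citet{TUZ}, which has constant error, seed length $O(\log m)$ and entropy loss $O(\log m)$ for every source entropy. Taking error $1/2$ and reducing the outputs modulo $2^b$ gives the following form.

\begin{lemma}[\citealp{TUZ}]\label{lem:disp}
There is an integer $\kappa\ge1$ such that, for all $m\ge2$ and $1\le b\le m$, there are maps $E_1,\dots,E_{m^\kappa}:\bits^m\to\bits^b$, each of size at most $m^\kappa$, with the following property. Every $R\subseteq\bits^m$ with $|R|\ge m^\kappa2^b$ satisfies $|\bigcup_jE_j(R)|\ge2^b/4$.
\end{lemma}

\paragraph{One scale.} The next lemma is the core of the paper, and it assumes no hardness. Asking for the expected number of witnesses is an idea of \citet{FF}. Choosing instances along an expander is familiar from hardness amplification \citep{IW}. The disperser plays the role that list-recoverable codes play in \citet{BKP}.

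\begin{lemma}\label{lem:core}
There is a universal constant $c$ with the following property. Let $m\ge2$, let $V$ be a verifier of size at most $m$ with $n$-bit instances, and let $1\le b\le n$. Then there are $k\le m^c$ and sets $S_\sigma\subseteq\bits^m\times\bits^k$, indexed by $\sigma\in\bits^{n-b}$, such that the following hold, where the mode of $(r,\pi)$ is $r$.
\begin{enumerate}
\item[(a)] Each $S_\sigma$ is recognized by a test of size $m^c$.
\item[(b)] For each $\sigma$, a net of size $2^bm^c$ maps all but a $1/(2m)$ fraction of the strings $r$ to some $\pi$ with $(r,\pi)\in S_\sigma$.
\item[(c)] Let $U$ be an architecture of size $u$ with $\ell\ge1$ parameter bits, and let $0<\eps\le1$. Suppose that for every $\sigma$, some generator in $U$ is not $(2^bm^c,\eps)$-confined on $S_\sigma$. Then $V$ is solved up to error $1/m$ by a net of size $(2^{n-b}\ell+2^bu/\eps)\,m^c$.
\end{enumerate}
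\end{lemma}

\begin{proof}
Note that $n\le m$ and that witnesses have at most $m$ bits. Put $\eta=1/(2m)$ and $\lambda^2=\eta^2/(8m^{\kappa+1})$.

\emph{Groups.} By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_t\in\mathbb F_2^b$, with $t=O(b/\lambda^2)$, on which every nontrivial character has average at most $\lambda$ in absolute value \citep{AR}. For $A\subseteq\mathbb F_2^b$ define
\[ g_A(v)=\frac1t\sum_{i=1}^t\mathbf 1_A(v+a_i). \]
For uniform $v$ this has mean $|A|/2^b$, and by Parseval's identity its variance is at most $\lambda^2$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr_v\Big[\,\big|g_A(v)-|A|/2^b\big|>\eta\,\Big]\le\frac1{8m^{\kappa+1}} .
\end{equation}

\emph{The sets.} Fix $\sigma$. Let $Y=\{v\in\mathbb F_2^b:(\sigma,v)\text{ is solvable}\}$ and $\rho=|Y|/2^b$. For a shift $v_0\in\mathbb F_2^b$, call $r$ \emph{bad} if $g_Y(E_j(r)+v_0)<\rho-\eta$ for some $j$. By \eqref{eq:cheb}, each $r$ is bad with probability at most $1/(8m)$ over a uniform $v_0$. Fix a $v_0$ for which at most this fraction of the strings $r$ is bad.

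The string $\pi$ consists of one candidate witness $\pi_{j,i}$ for each $j\le m^\kappa$ and $i\le t$. Its length does not depend on $\sigma$. Let $(r,\pi)\in S_\sigma$ if, for every $j$, at least $(\rho-\eta)t$ indices $i$ satisfy
\[ V\big((\sigma,\,E_j(r)+v_0+a_i),\ \pi_{j,i}\big)=1 . \]
This can be checked in size $\poly(m)$, which gives (a). For (b), fill each $\pi_{j,i}$ by looking up its instance in a table of witnesses for $Y$. This costs $2^b\poly(m)$ and succeeds whenever $r$ is not bad.

\emph{Many modes reveal almost all witnesses.} Let $K=m^\kappa2^b$, and take any $K$ elements of $S_\sigma$ with distinct modes. Let $A\subseteq Y$ be the set of $v$ such that one of these elements contains a witness for $(\sigma,v)$. By Lemma~\ref{lem:disp}, the points $E_j(r)+v_0$, for $r$ among these modes, cover at least a quarter of $\mathbb F_2^b$. By the definition of $S_\sigma$, we have $g_A\ge\rho-\eta$ at each of these points. If $|A|/2^b<\rho-2\eta$, this contradicts \eqref{eq:cheb}. Hence
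\begin{equation}\label{eq:cover}
|Y\setminus A|\le2^b/m .
\end{equation}

\emph{The solver.} Take $c\ge\kappa$, and let $\theta_\sigma$ be the parameters given by the hypothesis of (c). Draw samples from $U(\theta_\sigma,\cdot)$ and record the modes of those that lie in $S_\sigma$. While fewer than $K$ modes have been recorded, each sample gives a new one with probability more than $\eps$. By Markov's inequality, $\lceil2K/\eps\rceil$ samples give $K$ modes with probability at least $1/2$. So $M=n\lceil2K/\eps\rceil$ samples fail with probability at most $2^{-n}$. There are fewer than $2^n$ indices $\sigma$, so a single sequence of seeds $z_1,\dots,z_M$ works for all of them.

On input $y=(\sigma,v)$, the solver looks up $\theta_\sigma$ and computes $U(\theta_\sigma,z_1),\dots,U(\theta_\sigma,z_M)$. It runs $V(y,\cdot)$ on every candidate witness in these outputs, and returns the first one accepted. By \eqref{eq:cover} it misses at most $2^b/m$ solvable instances for each $\sigma$. The lookup costs $O(2^{n-b}\ell)$ and the rest costs $M(u+\poly(m))$. Since $M$ does not depend on $c$, part (c) follows for $c$ large enough.
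\end{proof}

\paragraph{Many scales.} Sets built for different scales can share one mode.

\begin{lemma}\label{lem:join}
Let $S^1,\dots,S^J$, with $J\le m$, be sets from Lemma~\ref{lem:core}. They have the same $m$, but may have different $V$, $\sigma$ and $b\le b^*$. Let
\[ S=\{(r,\pi^1,\dots,\pi^J):(r,\pi^j)\in S^j\text{ for all }j\}. \]
Then $S$ is recognized in size $m^{O(1)}$. It supports a distribution $\mu$ with $\dv(\mu)\ge2^m/3$ that has a generator of size $2^{b^*}m^{O(1)}$. The constants are universal. If the projection of a generator to $(r,\pi^j)$ is $(K,\eps)$-confined on $S^j$ for some $j$, then the generator is $(K,\eps)$-confined on $S$.
\end{lemma}

\begin{proof}
The first and last claims are immediate. Call $r$ \emph{good} if all $J$ nets from Lemma~\ref{lem:core}(b) succeed on it. At least half of all $r$ are good, and goodness can be checked by running these nets and the test for $S$. Draw $m$ independent strings $r$ and keep the first good one, or a fixed good string if there is none. Output it with the computed $\pi^1,\dots,\pi^J$. Each mode has probability at most $2\cdot2^{-m}+2^{-m}$, so $\dv(\mu)\ge2^m/3$.
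\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the pairs $(q,\eps)$ in which $q$ and $1/\eps$ belong to $\{1,2,4,\dots\}$ and $q/\eps\le4Q$. There are at most $(\log Q+3)^2\le m$ of them, if $C\ge3$ and $m$ is large. For each pair, let $b$ be the least integer with
\[ 2^{2\delta b}\ge(q/\eps)\,m^{c+2}, \]
and put $n=2b$. Then $n=\Omega(\log m)$, so Assumption~\ref{as:avg} applies to $V_n$. Also $n=O(\log Q+\log m)$, so $n^{c_0}\le m$ when $C>c_0$ and $m$ is large.

Apply Lemma~\ref{lem:core} to $V_n$ and $b$. Let $U$ be the universal architecture for generators of size at most $q$ with $m+k$ outputs, so that $\ell,u\le qm$. If the hypothesis of part (c) held, then $V_n$ would be solved up to error $1/m\le n^{-c_0}$ in size at most
\[ (2^bqm+2^bqm/\eps)\,m^c\le2^b(q/\eps)\,m^{c+2}\le2^{(1/2+\delta)n}. \]
This contradicts the assumption. So for some $\sigma$, every generator of size at most $q$ is $(2^bm^c,\eps)$-confined on $S_\sigma$.

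Combine these sets, one for each pair, by Lemma~\ref{lem:join}. By the minimality of $b$,
\[ 2^b\le2\big((q/\eps)\,m^{c+2}\big)^{1/(2\delta)} . \]
This gives (i) and (ii) for $C$ large enough. For (iii), round $q$ up and $\eps$ down to powers of two, which multiplies $q/\eps$ by at most $4$. Project the generator to the set chosen for that pair. The projection does not increase its size, so Lemma~\ref{lem:join} gives the required confinement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eq}]
By Lemma~\ref{lem:eq}(a), $G$ outputs a point of $S$ with probability at least $3/4$. By Theorem~\ref{thm:main}(iii), it is $(K,1/4)$-confined with $K=(4q)^{1/(2\delta)}m^C$. So at most $K$ modes carry probability at least $1/2$. By Cauchy--Schwarz, two samples have the same mode with probability at least $1/(4K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pixels}]
Take a binary linear code with $m$ message bits, length $O(m)$ and relative distance at least $1/4$. Extend each point of $S$ by the values of all gates in the test for $S$ and in an encoder applied to its mode. Then append copies of the codeword until they fill all but a $1/m$ fraction of the coordinates. Rename the new set $S$ and its dimension $d$.

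The extension has size $\poly(m)$ and is undone by a projection, so (i)--(iii) persist with a larger $C$. The distance claims hold for $m\ge5$.

The new set is defined by $O(d)$ clauses, each on at most three distinct variables. They say that the gates are correct, the test accepts, and the copies agree. For $x\in[0,1]^d$, give each literal the value $x_i$ or $1-x_i$, and put
\[ e(x)=\sum_i\min(x_i,1-x_i),\qquad P(x)=e(x)+\sum_{\text{clauses}}\relu\Big(1-\sum\text{literals}\Big). \]
Let $D=\relu(1/2-P)$. This is a two-layer net, since $\min(x_i,1-x_i)=\relu(x_i)-\relu(2x_i-1)$ on $[0,1]$. On $S$ we have $P=0$.

If $D(x)>0$, then $x$ is at $\ell_1$ distance $e(x)<1/2$ from its rounding. If that rounding violated a clause, the literals of the clause would sum to at most $e(x)$, giving $P(x)\ge1$. So the rounding lies in $S$.
\end{proof}

\paragraph{The linear bound.} When hardness is nearly maximal, the worst case and the average case are close.

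\begin{lemma}\label{lem:worst}
Let $\gamma\le1/10$, let $V$ be a verifier as in Assumption~\ref{as:max} with $n$ large, and let $m=\lceil2^{3\gamma n}\rceil$. Then no net of size $2^n/m$ solves $V$ up to error $1/m$.
\end{lemma}

\begin{proof}
Otherwise, run the net, check its output with $V$, and compare the input with each of the at most $2^n/m$ missed instances. This recognizes the solvable instances in size $O(m+n2^n/m)<2^{(1-\gamma)n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $V,n,m$ from Lemma~\ref{lem:worst}, with $\gamma$ small in terms of $a$. Put $\eps=m^{-a}$. For each power of two $\ell\le2m^a$, let $b$ be the least integer with $2^b\ge4\ell m^{c+1}$. There are at most $m$ such scales for large $m$, and $b\le n$ for small $\gamma$. Apply Lemma~\ref{lem:core} at each scale. The layout of the combined sample in Lemma~\ref{lem:join} does not depend on the indices $\sigma$ that we will choose.

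At scale $\ell$, let $U$ run a program of at most $\ell$ bits for $m^a$ steps, and project its output to the coordinates $(r,\pi)$ of that scale. It has $2\ell$ parameter bits and size $m^{O(a)}$. If the hypothesis of Lemma~\ref{lem:core}(c) held, then $V$ would be solved up to error $1/m$ in size
\[ 2^{n-b}\cdot2\ell m^c+m^{O(a)}\le\frac{2^n}{2m}+m^{O(a)}\le\frac{2^n}m . \]
The constants in $O(a)$ are universal, so the last step holds once $\gamma$ is small enough. This contradicts Lemma~\ref{lem:worst}. So for some $\sigma$, every generator in $U$ is $(2^bm^c,\eps)$-confined on $S_\sigma$, where $2^bm^c\le8\ell m^{2c+1}$.

Combine these sets by Lemma~\ref{lem:join}. The largest $2^b$ is at most $16m^{a+c+1}$, which gives (i) and (ii). Rounding $\ell$ up to a power of two gives (iii).
\end{proof}

\subsection{Omitted Proofs for Section~\ref{sec:positive}: Search problems and existence of diverse equilibria}\label{app:positive}

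\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Put $\eta=\eps/6$ and $n=\lceil\log(3N)\rceil$. Then $\dv(\mu)\ge2^n/\eta^2$, and in particular $n\le d$.

Let $h$ be a random affine map over $\mathbb F_2$ from modes to $\bits^n$. By the leftover hash lemma \citep{HILL}, the expected total variation distance of $h(\Lambda(x))$ from uniform, for $x\sim\mu$, is at most $\frac12\sqrt{2^n/\dv(\mu)}$. Fix an $h$ for which the distance is at most $\eta$. The \emph{bucket} of $y\in\bits^n$ is $\{x:h(\Lambda(x))=y\}$. At most an $\eta$ fraction of the buckets are empty.

\emph{Best response.} Let $\mathcal T$ consist of the tests of size at most $p$ and their negations. Let $f$ be any convex combination of members of $\mathcal T$. By Hoeffding's inequality and a union bound over $\bits^d$, some average $\tilde f$ of $k=O(d/\eta^2)$ members of $\mathcal T$ is within $\eta$ of $f$ everywhere.

For $j=0,\dots,k$, let $V_j(y,x)$ accept if $x$ lies in the bucket of $y$ and $\tilde f(x)\ge j/k$. Use $\mathrm{Search}(\tau)$ to solve each $V_j$ up to error $\eta/(k+1)$. Let $X(y)$ be an answer that lies in the bucket of $y$ and has the largest $\tilde f$, and let $X$ report failure if no answer lies in the bucket. For all but a $2\eta$ fraction of $y$, the bucket is nonempty and $X(y)$ maximizes $\tilde f$ on it.

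The generator $G_f$ draws $n$ independent strings $y$ and outputs $X(y)$ for the first one on which $X$ does not fail. If all fail it outputs $0^d$. Its size is at most some $q_0=N^\tau\poly(p/\eps)$ that does not depend on $f$. Since $2\eta\le1/2$, each $y$ is selected with probability at most $2\cdot2^{-n}$, and all draws fail with probability at most $2^{-n}$. Different buckets have different modes, so each mode has probability at most $3\cdot2^{-n}\le1/N$.

Let $M(y)$ be the maximum of $\tilde f$ on the bucket of $y$, or $0$ if the bucket is empty. Considering only the first draw,
\[ \E_{G_f}\tilde f\ \ge\ \E_yM(y)-2\eta\ \ge\ \E_{x\sim\mu}M(h(\Lambda(x)))-3\eta\ \ge\ \E_\mu\tilde f-3\eta . \]
Hence $\E_\mu f-\E_{G_f}f\le5\eta$.

\emph{A small mixture.} Let $\mathcal G$ be the finite set of generators of size at most $q_0$ in which every mode has probability at most $1/N$. By the minimax theorem, some mixture $\nu$ of members of $\mathcal G$ has $\E_\mu D-\E_\nu D\le5\eta$ for all $D\in\mathcal T$.

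Draw $T$ components of this mixture independently, where $T=O(\log|\mathcal T|/\eta^2)$ is a power of two and $\log|\mathcal T|=O(p\log p)$. By Hoeffding's inequality and a union bound, for some draw their uniform mixture $G$ has $\E_\mu D-\E_GD\le6\eta=\eps$ for all $D\in\mathcal T$. Since $\mathcal T$ is closed under negation, $G$ $\eps$-fools size $p$. It has size $O(Tq_0)$. Every mode has probability at most $1/N$, so $\dv(G)\ge N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Theorem~\ref{thm:positive} gives $\alpha\le\beta\le1$.

\emph{$\mathrm{Diverse}(\tau)$ implies $\mathrm{Search}((1+\tau)/2)$.} Let $V$ have size $s$ and $n$-bit instances. Let $m$ be the larger of $\lceil s/\eta\rceil$ and a large constant. Apply Lemma~\ref{lem:core} with $b=\lceil n/2\rceil$, and put $K=2^bm^c$ and $N=16K$.

Lemma~\ref{lem:join}, with $J=1$, gives a target on each $S_\sigma$. Its diversity is at least $2^m/3$, which exceeds $216\cdot16N$ because $b\le\lceil m/2\rceil$ and $m$ is large. Apply $\mathrm{Diverse}(\tau)$ with $\eps=1/4$, and with $p=m^{O(1)}$ large enough for the labeling and the test for $S_\sigma$. We obtain a generator of size $q=2^{\tau b}m^{O(1)}$ that lands in $S_\sigma$ with probability at least $3/4$. By Cauchy--Schwarz, any $K$ modes have probability at most $\sqrt{K/N}=1/4$ under it. So it is not $(K,1/4)$-confined.

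Now Lemma~\ref{lem:core}(c), with the universal architecture, solves $V$ up to error $1/m\le\eta$ in size $2^{(1+\tau)n/2}m^{O(1)}$. This proves $2\beta-1\le\alpha$. In particular $\alpha=1$ if and only if $\beta=1$.

\emph{Assumption~\ref{as:max} implies $\beta=1$.} If $\mathrm{Search}(\tau)$ held for some $\tau<1$, the verifier of Lemma~\ref{lem:worst} would be solved up to error $1/m$ in size $2^{\tau n}m^{O(1)}$. For small $\gamma$ this is less than $2^n/m$, a contradiction.

\emph{If Assumption~\ref{as:max} fails then $\beta<1$.} In this case there is a $\gamma\in(0,1)$ such that, for every verifier of size $s$, the solvable instances are recognized in size $O(2^{(1-\gamma)n}s)$. Indeed, the failure of the assumption covers $s\le2^{\gamma n}$ with $n$ large, and a truth table covers the other cases.

We pass from decision to search without lengthening the instance, as in \citet{BCGL}. Let witnesses have $k\le s$ bits. By \citet{VV}, a suitable random affine subspace of $\mathbb F_2^k$ meets any fixed nonempty set in exactly one point with probability $\Omega(1/k)$. So there are $O(nk)$ affine subspaces such that every solvable $y$ has exactly one witness in at least one of them.

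For each such subspace $H$ and each $i\le k$, the statement ``$y$ has a witness $w\in H$ with $w_i=1$'' has a verifier of size $\poly(s)$ with the same instance $y$. Decide all these statements, assemble one candidate $w$ for each $H$, and output a candidate that $V$ accepts. This solves $V$ without error in size $2^{(1-\gamma)n}\poly(s)$. Hence $\beta\le1-\gamma$.
\end{proof}

\end{document}
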